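\documentclass[preprint,12pt,number]{elsarticle}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}
\setlist{nosep}

\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\Pset}{\mathcal P}
\newcommand{\Qset}{\mathcal Q}
\newcommand{\Dset}{\mathcal D}
\newcommand{\E}{\mathbb E}
\newcommand{\lE}{\underline{\mathbb E}}
\newcommand{\uE}{\overline{\mathbb E}}
\newcommand{\uP}{\overline P}
\newcommand{\one}{\mathbf 1}
\newcommand{\NB}{\operatorname{NB}}
\newcommand{\EVPI}{\operatorname{EVPI}}
\newcommand{\VOI}{\operatorname{VOI}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\LE}{\mathrm{LE}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}
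\begin{frontmatter}

\title{Value of Information on a Credal Set:\\
The Exact Envelope--Rule Gap and the Signals That Preserve Concavity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
On a credal set, the classical expected value of perfect information (EVPI)
ranges over an envelope, while a $\Gamma$-maximin decision maker assigns the
information a single value. Iskandar (2026) showed that EVPI is concave, that
its lower endpoint is found among the generators, and that the
$\Gamma$-maximin value is never below the envelope but can be above it.
We give sharp forms of these results.
First, we determine the gap on every credal set. For each number of strategies,
the worst-case ratio of the $\Gamma$-maximin value to the upper endpoint equals
a likelihood-ratio radius of the set, and it exceeds one whenever the set has two
members. Unless the lower endpoint vanishes in every model, the worst-case
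overshoot in units of the envelope width equals the Minkowski asymmetry of the
set. We also describe, up to closure, all combinations of endpoints and
$\Gamma$-maximin value that a given credal set permits.
Second, we characterize the partial and sample information for which concavity
and the generator formula remain valid: almost every outcome must either
remove the imprecision or leave the prior unchanged. For signals with finitely
many values, the same condition is necessary and sufficient for the
$\Gamma$-maximin value never to fall below the envelope.
Two worked examples illustrate the results.
\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:intro}

A decision maker who can commission research needs to know what the research is
worth. Value-of-information (VOI) analysis answers this question under one
probability measure. When the evidence supports a credal set $\Pset$ of
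measures \citep{walley}, \citet{iskandar} distinguishes two answers. The
\emph{fixed-measure envelope} is the range of the classical VOI over $\Pset$.
The \emph{rule-specific value} is the gain to a decision maker who follows a
stated rule, here $\Gamma$-maximin \citep{gilboa}. For the expected value of
perfect information (EVPI), write $[L,U]$ for the envelope and $R$ for the
$\Gamma$-maximin value.

The main theorem of \citep{iskandar} has three parts. EVPI is concave in the
measure. The endpoint $L$ is attained at an extreme point of $\Pset$. Finally,
$R\ge L$ always holds, while a two-state example has $R=2U>0$. This leaves two
questions for an analyst who has already specified a credal set.

The first is how far $R$ can be from the envelope \emph{on that set}.
Theorem~\ref{thm:gap} answers this on an arbitrary parameter space. It gives the
best constants in
\[
 R\le\kappa_m(\Pset)\,U
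 \qquad\text{and}\qquad
 R-U\le s(\Pset)\,(U-L).
\]
Here $m$ bounds the number of strategies, and $\kappa_m(\Pset)$ is the least
factor within which any $m$ members of $\Pset$ are dominated by a common member.
It is optimal for every $\Pset$ and every $m$. The constant $s(\Pset)$ is the
Minkowski asymmetry, and it is optimal for every $\Pset$ on which $L$ can be
positive. The theorem also determines the closure of the set of attainable
triples $(L,U,R)$, and so every continuous weak inequality that holds among them.

The second question is which kinds of information behave like perfect
information. It is noted in \citep{iskandar} that the values of partial and
sample information need not be concave. Theorem~\ref{thm:signals} gives a
necessary and sufficient condition on the signal for concavity in all decision
models. The same condition characterizes the validity of the generator formula
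and, for finite signals, of the lower bound on the $\Gamma$-maximin value.

The closest earlier bounds come from robust optimization. \citet{mastin} showed
that deterministic minimax regret over $K$ scenarios is at most $K$ times
randomized minimax regret, with equality in a particular instance. In the present
setting this gives $R\le KU$ for $K$ generators. \citet{goerigk} obtained a
set-dependent approximation guarantee from a point of the convex hull that
dominates all scenarios up to a factor; see also \citep{khosravi}.
\citet{bg} and \citet{bgs} bounded the gap between robust and stochastic
solutions through the symmetry of the uncertainty set. Our two upper bounds adapt
these domination and symmetry arguments. The contribution of
Theorem~\ref{thm:gap} lies in the matching models on each individual credal set,
the exact dependence of the ratio on $m$, and the attainable region. Taking a
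worst case over all payoffs is also the approach of \citet{alvim} to information
leakage and of \citet{berker} to extensive-form decision problems. The latter
use separation to express a value ratio through domination, as we do. Both
papers compare informed with uninformed decisions under a common precise
measure.

Section~\ref{sec:framework} fixes the notation and defines the geometric
constants. Section~\ref{sec:theory} states and proves the two theorems.
Section~\ref{sec:computation} shows how to compute $\kappa_m$,
Section~\ref{sec:examples} gives two examples, and
Section~\ref{sec:discussion} discusses the scope of the results.

\section{Information values and the geometry of a credal set}
\label{sec:framework}

We begin with the information values of \citep{iskandar} and then introduce the
features of $\Pset$ that control them. Two standard duality theorems, and one
lemma derived from them, are collected in \ref{app:support}.

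\subsection{Perfect information}
\label{sec:evpi}

Let $\Theta$ be a measurable space, $\B$ the space of bounded measurable real
functions on it, and $\B_+$ the cone of nonnegative ones. A \emph{model} is a
finite set $\A$ of strategies with net benefits $\NB_a\in\B$. Strategies are
not randomized. Put $M=\max_a\NB_a$, and call $D_a=M-\NB_a$ the
\emph{opportunity loss} of $a$. Then
\[
 \EVPI(P)=\E_P[M]-\max_a\E_P[\NB_a]=\min_a\E_P[D_a].
\]
A credal set $\Pset$ is a nonempty convex set of probability measures. Write
$\lE[h]=\inf_{P\in\Pset}\E_P[h]$, $\uE[h]=\sup_{P\in\Pset}\E_P[h]$ and
$\uP(A)=\uE[\one_A]$. The three quantities of interest are
\[
 L=\inf_{P\in\Pset}\EVPI(P),\qquad U=\sup_{P\in\Pset}\EVPI(P),\qquad
 R=\lE[M]-\max_a\lE[\NB_a].
\]
We also use the minimax opportunity loss $R^*=\min_a\uE[D_a]$. Since
$\lE[D_a]\le\lE[M]-\lE[\NB_a]\le\uE[D_a]$ for each $a$,
\begin{equation}
 L=\min_a\lE[D_a]\le R\le R^*,\qquad L\le U\le R^*.
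 \label{eq:basic}
\end{equation}
The numbers $L$, $U$ and $R^*$ depend only on the opportunity losses. The next
lemma lets us construct models by specifying those losses.

\begin{lemma}[Models with prescribed opportunity losses]
\label{lem:realize}
Let $(D_a)_{a\in\A}$ be a finite family in $\B_+$ with $\min_aD_a\equiv0$, and
let $\min_a\lE[D_a]\le r\le\min_a\uE[D_a]$. Then some model has these opportunity
losses and $R=r$.
\end{lemma}

\begin{proof}
Choose $b$ minimizing $\lE[D_b]$ and set $\NB_a=tD_b-D_a$ for $t\in[0,1]$. Then
$M=tD_b$, so the opportunity losses are the $D_a$. At $t=0$ we have $R=R^*$. At
$t=1$ we have $\NB_b=0$, so $R\le\lE[D_b]=L$. The claim follows because $R$ is
continuous in $t$.
\end{proof}

\subsection{Radius, asymmetry, and frontier}
\label{sec:geometry}

Replacing $\Pset$ by its weak$^*$ closure in the dual of $\B$ changes none of
$L$, $U$, $R$ and $R^*$, because $P\mapsto\E_P[h]$ is continuous for every
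$h\in\B$. The closure is a compact convex set of finitely additive
probabilities, as in \citep{walley}. For all statements about perfect
information we make this replacement and call $\Pset$ \emph{closed}. Lower and
upper expectations are then attained. A finitely generated set
$\conv\{G_1,\ldots,G_K\}$ is already closed.

Inequalities between measures are understood eventwise, or equivalently as
inequalities between expectations of all $h\in\B_+$. Thus, for countably additive
measures, $Q\le cP$ means that $dQ/dP$ exists and is at most $c$. With
$\inf\emptyset=\infty$, define
\begin{align}
 \kappa_m&=\sup_{Q_1,\ldots,Q_m\in\Pset}\
   \inf\{c:\text{some }P\in\Pset\text{ has }Q_1,\ldots,Q_m\le cP\},
   \label{eq:kappa}\\
 s&=\inf\{c\ge0:\text{some }P\in\Pset\text{ has }(1+c)P-\Pset\subseteq c\Pset\},
   \label{eq:s}\\
 \Lambda&=\inf\{c:Q\le cP\text{ for all }P,Q\in\Pset\},
\end{align}
and $\kappa_\infty=\sup_m\kappa_m$. The constant $\kappa_m$ is a
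likelihood-ratio radius for $m$ members of $\Pset$, and $\Lambda$ is the
likelihood-ratio diameter. The inclusion in \eqref{eq:s} says that
$-(\Pset-P)\subseteq c(\Pset-P)$, so $s$ is the Minkowski asymmetry
\citep{grunbaum}. If $\Pset$ has more than one member, comparing widths gives
$s\ge1$, with equality for centrally symmetric sets.

For $0\le l\le r$, define the \emph{frontier}
\begin{equation}
\begin{gathered}
 \Psi(l,r)=\sup_{P\in\Pset}\psi(P;l,r),\\
 \psi(P;l,r)=\inf_{Q\in\Pset}\
 \sup\{xr+yl:\ x,y\ge0,\ Q'\in\Pset,\ xQ+yQ'\le P\}.
\end{gathered}
\label{eq:frontier}
\end{equation}
The choice $x=0$, $y=1$, $Q'=P$ shows that $\Psi(l,r)\ge l$. Every feasible pair
has $x+y\le1$, so $\Psi(l,r)\le r$ and $\Psi$ is $1$-Lipschitz in the maximum
norm.

Call $\Pset$ \emph{nondegenerate} if $\Theta$ has a finite measurable partition
$A_1,\ldots,A_n$ with $\uP(A_i)<1$ for all $i$. On a finite $\Theta$ this means
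that $\Pset$ contains no point mass. On a degenerate set, every model has $L=0$.
Indeed, partition $\Theta$ according to the first strategy with zero opportunity
loss. Some $P\in\Pset$ gives one cell probability one, and then $\EVPI(P)=0$.

\subsection{Partial and sample information}
\label{sec:signal-def}

For statements about signals, $\Theta$ is a standard Borel space and $\Pset$ is
any nonempty convex set of countably additive probabilities, not necessarily
closed. A signal $Z$ takes values in a measurable space and is generated by a
fixed kernel $\mathsf K(dz\mid\theta)$. This covers partial perfect information
$Z=\phi(\theta)$ as well as sample information. A policy $\delta$ is any
measurable map from signal values to $\A$. The classical value, and the
$\Gamma$-maximin (lower-expectation) value on a set $\Qset\subseteq\Pset$, are
\begin{align*}
 \VOI_Z(P)&=\sup_\delta\E_P[\NB_{\delta(Z)}]-\max_a\E_P[\NB_a],\\
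 \VOI_Z^{\LE}(\Qset)&=\sup_\delta\inf_{P\in\Qset}\E_P[\NB_{\delta(Z)}]
   -\max_a\inf_{P\in\Qset}\E_P[\NB_a].
\end{align*}
Under the prior $P$, let $\nu_P$ be the law of $Z$ and $P_z$ a regular posterior
given $Z=z$. If $Q$ has density $q$ with respect to $P$, then
\begin{equation}
 \E_Q[\NB_{\delta(Z)}]=\int\E_{P_z}[q\,\NB_{\delta(z)}]\,\nu_P(dz).
 \label{eq:policy}
\end{equation}

We call $Z$ \emph{all-or-nothing on $\Pset$} if, for all $P,Q\in\Pset$ with
$Q\ll P$ and for $\nu_P$-almost every $z$,
\begin{equation}
 dQ/dP\text{ is $P_z$-almost surely constant}\qquad\text{or}\qquad P_z=P.
 \label{eq:aon}
\end{equation}
By Bayes' rule, the first alternative says that $Q$ either leads to the same
posterior as $P$ or gives $z$ zero predictive density. Such an outcome removes
the imprecision, although it may leave much uncertainty about $\theta$. An
outcome of the second kind teaches nothing.

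\section{Structural theory of the envelope--rule gap}
\label{sec:theory}

Section~\ref{sec:gap} treats perfect information on a fixed credal set.
Section~\ref{sec:dimension} gives the consequence when only the size of the
problem is known, and Section~\ref{sec:signals} turns to general signals.

\subsection{Exact overshoot constants and the attainable region}
\label{sec:gap}

The following theorem sharpens Theorem~1(c) of \citep{iskandar}. In each part
the credal set is fixed and the model varies.

\begin{theorem}[The exact envelope--rule gap]
\label{thm:gap}
Let $\Pset$ be a closed credal set with more than one member.
\begin{enumerate}
\item[(a)] \textnormal{(Overshoot relative to the upper endpoint.)} For each
$m\ge2$, the smallest $c$ such that $R\le cU$ in every model with at most $m$
strategies is $c=\kappa_m$. Moreover,
\[
 1<1+\sup_{P,Q\in\Pset}\ \sup_A|P(A)-Q(A)|\le\kappa_m\le m.
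\]
\item[(b)] \textnormal{(Overshoot relative to the envelope width.)} The
smallest $c$ such that $R-U\le c(U-L)$ in every model is $c=s$ if $\Pset$ is
nondegenerate, and $c=\kappa_\infty-1$ otherwise. An infinite value means that no
finite $c$ works.
\item[(c)] \textnormal{(Attainable region.)} If $\Pset$ is nondegenerate, the
closure of the set of triples $(L,U,R)$ arising from models is
\[
 \mathcal T=\{(l,u,r):\ 0\le l\le r,\quad u\ge\Psi(l,r),\quad
 \max\{u,r\}\le\Lambda l\},
\]
where the last constraint is omitted if $\Lambda=\infty$. If $\Pset$ is
degenerate, the closure is $\{(0,u,r):r\ge0,\ u\ge r/\kappa_\infty\}$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Taking $P$ to be the average of $Q_1,\ldots,Q_m$ gives $\kappa_m\le m$. If
$Q_1,Q_2\le cP$, then $c\ge Q_1(A)+Q_2(A^c)=1+Q_1(A)-Q_2(A)$ for every event
$A$. This gives the lower bound on $\kappa_m$.

Consider a model with at most $m$ strategies, and choose $Q_a\in\Pset$ attaining
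$\uE[D_a]$. For each $c>\kappa_m$, some $P\in\Pset$ has $Q_a\le cP$ for all $a$.
By \eqref{eq:basic},
\begin{equation}
 R\le\min_a\E_{Q_a}[D_a]\le c\min_a\E_P[D_a]\le cU.
 \label{eq:domination}
\end{equation}
Hence $R\le\kappa_mU$.

For optimality, let $1\le c<\kappa_m$. There are $Q_1,\ldots,Q_m\in\Pset$ such
that no $P\in\Pset$ satisfies $Q_a\le cP$ for all $a$. Apply the minimax
statement (M) of \ref{app:support} to
\[
 c\,\E_P\Bigl[\sum_ah_a\Bigr]-\sum_a\E_{Q_a}[h_a],
\]
where $(h_1,\ldots,h_m)$ ranges over tuples of nonnegative simple functions. No
single $P$ makes this expression nonnegative for all tuples. Therefore some
tuple, with sum $h$, satisfies $\sum_a\E_{Q_a}[h_a]>c\,\uE[h]$.

Take a finite partition on whose cells all the $h_a$ are constant. On each cell
$A$, assign the whole of $h$ to one index $a$ maximizing $Q_a(A)$, and set the
other functions to zero there. This preserves $h$ and does not decrease
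$\sum_a\E_{Q_a}[h_a]$. We obtain nonnegative functions with disjoint supports
such that
\begin{equation}
 \sum_a\uE[h_a]>c\,\uE[h],\qquad h=\sum_ah_a.
 \label{eq:disjoint}
\end{equation}
Put $\lambda_a=\uE[h_a]$, $\lambda=\sum_a\lambda_a$ and
$\A=\{a:\lambda_a>0\}$. Since $\lambda_a\le\uE[h]$ and $c\ge1$,
inequality~\eqref{eq:disjoint} forces $|\A|\ge2$. Define
$\NB_a=-h_a/\lambda_a$ for $a\in\A$. The supports are disjoint, so $M\equiv0$
and $R=1$. For every $P\in\Pset$,
\[
 \EVPI(P)\le\sum_{a\in\A}\frac{\lambda_a}{\lambda}\,
 \E_P\Bigl[\frac{h_a}{\lambda_a}\Bigr]\le\frac{\uE[h]}{\lambda}<\frac1c.
\]
Thus $R>cU$ in a model with at most $m$ strategies.

(b) Suppose $(1+c)P-\Pset\subseteq c\Pset$, with $P\in\Pset$. With $Q_a$
attaining $\uE[D_a]$, write $(1+c)P=Q_a+cQ_a'$, where $Q_a'\in\Pset$. Then
$(1+c)\E_P[D_a]\ge R+cL$ for every $a$, so $(1+c)U\ge R+cL$. This proves
\begin{equation}
 R-U\le s\,(U-L)\qquad\text{whenever }s<\infty,
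 \label{eq:width}
\end{equation}
with no assumption of nondegeneracy. If $\Pset$ is degenerate, then $L=0$ and the
best constant is $\kappa_\infty-1$ by (a).

Now let $\Pset$ be nondegenerate, with partition $A_1,\ldots,A_n$. For $v>0$,
define the \emph{auxiliary losses at level $v$} by
\begin{equation}
 \frac{v\,\one_{A_i^c}}{1-\uP(A_i)},\qquad i=1,\ldots,n.
 \label{eq:aux}
\end{equation}
Each has lower expectation $v$, and their pointwise minimum is zero. Any finite
family in $\B_+$ that contains them therefore satisfies the hypothesis of
Lemma~\ref{lem:realize}.

Let $0\le c<s$. For each $P\in\Pset$ there is $Q\in\Pset$ such that $(1+c)P-Q$
lies outside the weak$^*$ compact convex set $c\Pset$. Strict separation gives
$h\in\B$ with $(1+c)\E_P[h]-\E_Q[h]<c\,\lE[h]$, and hence
\[
 (1+c)\E_P[h]<\uE[h]+c\,\lE[h].
\]
This inequality forces $\uE[h]>\lE[h]$, and it is preserved by increasing affine
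transformations of $h$. We may thus arrange that $\lE[h]=0$, $\uE[h]=1$ and
$\E_P[h]<1/(1+c)$. The last condition is open in $P$. By compactness, there are
finitely many such normalized functions $h_1,\ldots,h_k$ with
\[
 \max_{P\in\Pset}\min_j\E_P[h_j]<\frac1{1+c}.
\]
Choose $l\ge0$ with $h_j+l\ge0$ for all $j$. Take as opportunity losses the
functions $h_j+l$ together with the auxiliary losses at level $l+1$. Then $L=l$,
$R^*=l+1$ and $U<l+1/(1+c)$. Lemma~\ref{lem:realize} gives a model with
$R=l+1$. In it $R-L>(1+c)(U-L)$, that is, $R-U>c(U-L)$.

(c) Let $\Dset(l,r)=\{D\in\B_+:\lE[D]\ge l,\ \uE[D]\ge r\}$. By
Lemma~\ref{lem:dual} in \ref{app:support},
\begin{equation}
 \psi(P;l,r)=\inf_{D\in\Dset(l,r)}\E_P[D].
 \label{eq:dual}
\end{equation}
In any model, \eqref{eq:basic} gives $0\le L\le R$ and $D_a\in\Dset(L,R)$ for
all $a$. Hence $\EVPI(P)\ge\psi(P;L,R)$ for all $P\in\Pset$, and
$U\ge\Psi(L,R)$. If $\Lambda<\infty$, then $\uE[D_a]\le\Lambda\,\lE[D_a]$, so
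$\max\{U,R\}\le R^*\le\Lambda L$. Every attainable triple thus lies in
$\mathcal T$, which is closed because $\Psi$ is continuous.

For the converse, let $\Pset$ be nondegenerate. We first attain every triple with
\begin{equation}
 0<l\le r,\qquad u>\Psi(l,r),\qquad v:=\max\{u,r\}<\Lambda l.
 \label{eq:strict}
\end{equation}
By \eqref{eq:dual}, the open sets $\{P:\E_P[D]<u\}$ with $D\in\Dset(l,r)$ cover
$\Pset$. So there is a finite $\mathcal F\subseteq\Dset(l,r)$ with
$\max_{P\in\Pset}\min_{D\in\mathcal F}\E_P[D]<u$. Since $v/l<\Lambda$, some
$h\in\B_+$ has $\uE[h]>(v/l)\lE[h]$. Adding a small positive constant to $h$ and
rescaling gives $D_0\in\B_+$ with $\lE[D_0]=l$ and $\uE[D_0]>v$.

For $t\ge0$, take as opportunity losses $D_0$, the functions $D+t$ with
$D\in\mathcal F$, and the auxiliary losses at level $v$. For every $t$ we have
$L=l$ and $R^*\ge r$. The upper endpoint $U(t)$ is continuous in $t$, and
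$U(0)<u$. Evaluating EVPI at a measure that attains $\uE[D_0]$ shows that
$U(v)\ge v\ge u$. Hence $U(t)=u$ for some $t$, and Lemma~\ref{lem:realize} gives a
model with $(L,U,R)=(l,u,r)$.

Next let $(l,u,r)$ be any point of $\mathcal T$. Since $\Lambda\ge\kappa_2>1$,
we can fix $\eta$ with $1<\eta<\Lambda$. For every $\eps>0$, the triple
$(l+\eps,u+\eta\eps,r+\eps)$ satisfies \eqref{eq:strict}, because
$\Psi(l+\eps,r+\eps)\le\Psi(l,r)+\eps$. Thus the attainable triples are dense in
$\mathcal T$.

Finally let $\Pset$ be degenerate. Every model has $L=0$ and, by (a),
$U\ge R/\kappa_\infty$. Suppose $u>0$ and $0\le r<\kappa_\infty u$. By (a), some
model has $R>(r/u)U$, and it has $U>0$ because $R\le|\A|\,U$. Rescale it so that
$U=u$. Then $R^*>r$, and Lemma~\ref{lem:realize} gives the triple $(0,u,r)$.
These triples are dense in the stated set.
\end{proof}

\begin{remark}[Overshoot occurs on every imprecise set]
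The example in \citep{iskandar} uses all measures on two states. Part~(a) shows
that every credal set with two members, however close they are, admits a
two-strategy model with $R>U$. It also shows that the ratio $2$ in that example
is the largest possible with two strategies.
\end{remark}

\begin{remark}[Other decision rules]
Suppose payoffs are ranked by a criterion $C$ with
$\lE[X-Y]\le C(X)-C(Y)\le\uE[X-Y]$ for all $X,Y\in\B$. Examples are the weighted
rules $\alpha\lE+(1-\alpha)\uE$ with $\alpha\in[0,1]$, and the minimax regret
rule $C(X)=\inf_{P\in\Pset}\{\E_P[X]-\max_a\E_P[\NB_a]\}$. The value of perfect
information under such a rule is $C(M)-\max_aC(\NB_a)$, which lies in $[L,R^*]$.
By Lemma~\ref{lem:realize}, it equals the $\Gamma$-maximin value of a model with
the same opportunity losses. All the upper bounds on $R$ in
Theorem~\ref{thm:gap} therefore hold for these rules too.
\end{remark}

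\subsection{The attainable region for a given problem size}
\label{sec:dimension}

If the credal set is also allowed to vary, the attainable region is polyhedral
and no closure is needed.

\begin{corollary}[Number of strategies and dimension]
\label{cor:size}
Let $m\ge2$, $d\ge1$ and $n=\min\{m,d+1\}$. A triple $(l,u,r)$ equals $(L,U,R)$
for some model with at most $m$ strategies, on some credal set of affine
dimension at most $d$, if and only if
\[
 0\le l\le\min\{u,r\}\qquad\text{and}\qquad r\le nu-(n-1)l.
\]
\end{corollary}

\begin{proof}
The first condition is necessary by \eqref{eq:basic}. Let $Q_a$ attain
$\uE[D_a]$, and let $P$ be the average of the $Q_a$. Then
$\E_P[D_a]\ge L+(R-L)/|\A|$ for all $a$, so $R-L\le m(U-L)$.

The bound $s\le d$ is classical \citep{grunbaum}, and we recall the argument. Any
$d+1$ of the compact convex sets $(Q+d\,\Pset)/(d+1)$, $Q\in\Pset$, contain the
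average of the corresponding measures $Q$. By Helly's theorem, all these sets
share a point $P\in\Pset$, and then $(d+1)P-\Pset\subseteq d\,\Pset$. Now
\eqref{eq:width} gives $R-L\le(d+1)(U-L)$.

Conversely, the case $u=0$ is realized by zero net benefits. For $u>0$, take
$\Theta=\{1,\ldots,n\}$, opportunity losses $D_a=nu\,\one_{\{a\}}$, and the
credal set generated by
\[
 G_k(\{a\})=\frac{l+n(u-l)\one\{a=k\}}{nu},\qquad k=1,\ldots,n.
\]
Then $L=l$ and $R^*=nu-(n-1)l$. The $D_a$ average to the constant $u$, and the
uniform measure belongs to the set, so $U=u$. Apply Lemma~\ref{lem:realize}.
\end{proof}

\subsection{The signals that preserve concavity and vertex attainment}
\label{sec:signals}

Perfect information is all-or-nothing on every credal set, since its posteriors
are point masses. The next theorem extends concavity, the generator formula and
the lower bound in Theorem~1 of \citep{iskandar} to every all-or-nothing signal,
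and proves the converse.

\begin{theorem}[Characterization for partial and sample information]
\label{thm:signals}
In the setting of Section~\ref{sec:signal-def}, the following are equivalent.
\begin{enumerate}
\item[(a)] \textnormal{(Concavity.)} In every model, $\VOI_Z$ is concave on
$\Pset$.
\item[(b)] \textnormal{(Generator formula.)} In every model and for every
$\Qset=\conv\{G_1,\ldots,G_K\}\subseteq\Pset$, we have
$\inf_{P\in\Qset}\VOI_Z(P)=\min_k\VOI_Z(G_k)$.
\item[(c)] \textnormal{(Signal structure.)} $Z$ is all-or-nothing on $\Pset$.
\end{enumerate}
These conditions imply the next one, and are equivalent to it if $Z$ has
finitely many values.
\begin{enumerate}
\item[(d)] \textnormal{(No undershoot.)} In every model and for every finitely
generated $\Qset\subseteq\Pset$, we have
$\VOI_Z^{\LE}(\Qset)\ge\inf_{P\in\Qset}\VOI_Z(P)$.
\end{enumerate}
When (c) fails, four strategies and two generators suffice to violate (b), and
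also (d) if $Z$ has finitely many values.
\end{theorem}

\begin{proof}
\emph{(c) implies (a), (b) and (d).} Let $\Qset=\conv\{G_1,\ldots,G_K\}$ and let
$P$ be the average of the generators. Put $S=\{z:P_z\ne P\}$ and
$\pi=\nu_P(S)$. Every $Q\in\Qset$ has a bounded density $q$ with respect to $P$.
By \eqref{eq:aon}, for almost every $z$ and every $b\in\A$,
\[
 \E_{P_z}[q\,\NB_b]=
 \begin{cases}
  \E_{P_z}[q]\,\E_{P_z}[\NB_b],&z\in S,\\
  \E_Q[\NB_b],&z\notin S.
 \end{cases}
\]
Let $\delta_a$ be the policy that selects the first maximizer of
$b\mapsto\E_{P_z}[\NB_b]$ on $S$ and selects $a$ off $S$. It does not depend on
$Q$. By \eqref{eq:policy}, $\delta_a$ is an optimal policy under $Q$ whenever $a$
is an optimal strategy under $Q$. Furthermore, for every $a$,
\[
 \E_Q[\NB_{\delta_a(Z)}-\NB_a]
 =\int_S\E_{P_z}[q]\max_b\E_{P_z}[\NB_b]\,\nu_P(dz)-\pi\,\E_Q[\NB_a].
\]
A strategy that is optimal under $Q$ minimizes the right-hand side. Hence
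\begin{equation}
 \VOI_Z(Q)=\min_a\E_Q[\NB_{\delta_a(Z)}-\NB_a],\qquad Q\in\Qset.
 \label{eq:min-rep}
\end{equation}
This is a minimum of affine functions of $Q$. As $\Qset$ was arbitrary, (a)
follows, and (a) implies (b) by Jensen's inequality. For (d), let $a$ be a
$\Gamma$-maximin strategy on $\Qset$. By \eqref{eq:min-rep},
\begin{align*}
 \VOI_Z^{\LE}(\Qset)
 &\ge\inf_{Q\in\Qset}\E_Q[\NB_{\delta_a(Z)}]-\inf_{Q\in\Qset}\E_Q[\NB_a]\\
 &\ge\inf_{Q\in\Qset}\E_Q[\NB_{\delta_a(Z)}-\NB_a]
 \ge\inf_{Q\in\Qset}\VOI_Z(Q).
\end{align*}

For the converses, suppose that (c) fails. We find a model whose VOI is convex
and not affine along a segment. We then add a second model that tilts this
function until its minimum is interior.

\emph{Step 1 (a segment of priors).} Let \eqref{eq:aon} fail for a pair
$Q'\ll P'$. Put $P=(P'+Q')/2$ and write $dQ'=(1+\xi)\,dP$ and
$dP'=(1-\xi)\,dP$. Since $P$ and $P'$ are equivalent, we may take
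$-1\le\xi<1$ everywhere, and $\nu_P$ and $\nu_{P'}$ are equivalent. Also
$dQ'/dP'=(1+\xi)/(1-\xi)$, and we may take $dP'_z\propto(1-\xi)\,dP_z$. Thus
$P_z=P$ implies $P'_z=P'$, and constancy of $\xi$ under $P_z$ implies constancy
of $dQ'/dP'$ under $P'_z$. Consequently the set
\[
 S_0=\{z:\ P_z\ne P\text{ and $\xi$ is not $P_z$-almost surely constant}\}
\]
has $\nu_P(S_0)>0$. In particular $\xi$ is not $P$-almost surely constant. As
$\E_P[\xi]=0$, it takes both signs with positive probability.

For $|t|\le1$, define $P^t\in\Pset$ by $dP^t=(1+t\xi)\,dP$. For $f\in\B$, let
$F_f(t)$ be $\VOI_Z(P^t)$ in the two-strategy model with net benefits $0$ and
$f$. By \eqref{eq:policy},
\begin{equation}
 F_f(t)=\int\bigl(\E_{P_z}[(1+t\xi)f]\bigr)^+\nu_P(dz)-\bigl(\E_{P^t}[f]\bigr)^+.
 \label{eq:F}
\end{equation}
This function is continuous, and it is convex on any interval on which
$\E_{P^t}[f]<0$.

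\emph{Step 2 (a convex part).} Fix $z\in S_0$ and consider the linear space
$\{f\in\B:\E_{P_z}[f]=0\}$. The functional $f\mapsto\E_{P_z}[\xi f]$ is nonzero
on it, as $f=\xi-\E_{P_z}[\xi]$ shows. So is $f\mapsto\E_P[f]$, as
$f=\one_A-P_z(A)$ shows for a suitable event $A$. A linear space is not the union
of two proper subspaces. After a change of sign if necessary, we obtain $f$ with
\[
 \E_{P_z}[f]=0,\qquad\E_{P_z}[\xi f]\ne0,\qquad\E_P[f]<0.
\]
For a small rational $\eps\in(0,1)$, it follows that
\begin{equation}
 \E_{P^{\pm\eps}}[f]<0,\qquad
 \E_{P_z}[(1-\eps\xi)f]\cdot\E_{P_z}[(1+\eps\xi)f]<0.
 \label{eq:cross}
\end{equation}
These strict inequalities persist under small changes of $f$ in $L^1(P+P_z)$.
We may therefore satisfy \eqref{eq:cross} with a rational-valued simple function
over a fixed countable algebra that generates the Borel sets. There are only
countably many such pairs $(f,\eps)$, so one pair satisfies \eqref{eq:cross} on a
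set of $z$ of positive $\nu_P$-measure. Fix that pair.

On $[-\eps,\eps]$ the last term of \eqref{eq:F} vanishes. Every integrand is
convex in $t$. For $z$ satisfying \eqref{eq:cross}, its value at $0$ is strictly
below the average of its values at $\pm\eps$. Hence $F_f$ is convex and not
affine on $[-\eps,\eps]$. There is therefore a point $t_0\in(-\eps,\eps)$ such
that $F_f$ is not affine on any neighborhood of $t_0$.

\emph{Step 3 (two monotone parts).} Let $\Pr$ denote the joint law of
$(\theta,Z)$ under the prior $P^{t_0}$, which is equivalent to $P$. Under $\Pr$,
the signal is not independent of $\theta$. Otherwise each function
$\mathsf K(C\mid\cdot)$ would be almost surely constant under $P^{t_0}$, hence
under $P$, and we would have $P_z=P$ almost everywhere.

It follows that there are events $A\subseteq\{\xi>0\}$ and
$A'\subseteq\{\xi\le0\}$ of positive probability, given which the conditional
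laws of $Z$ differ. Indeed, if all these conditional laws were equal, splitting
an arbitrary event according to the sign of $\xi$ would give independence.
Choose a set $C$ of signal values and a number $c>1$ such that
\[
 \Pr(Z\in C\mid\theta\in A)>c\,\Pr(Z\in C\mid\theta\in A'),
\]
and define
\[
 g_+=\frac{\one_A}{P^{t_0}(A)}-\frac{c\,\one_{A'}}{P^{t_0}(A')}.
\]
Then $\E_{P^{t_0}}[g_+]=1-c<0$. The policy that takes $g_+$ exactly when $Z\in C$
shows that $F_{g_+}(t_0)>0$. Both strict inequalities hold on an interval around
$t_0$.

Since $\xi g_+\ge0$, each map $t\mapsto\E_{P_z}[(1+t\xi)g_+]$ is nondecreasing.
If it is positive at some $t\in[-1,1]$, then $P_z(A)>0$ and the map is strictly
increasing. By \eqref{eq:F}, $F_{g_+}$ is therefore convex and strictly
increasing on that interval. The same construction with $A\subseteq\{\xi<0\}$ and
$A'\subseteq\{\xi\ge0\}$ gives $g_-$ such that, near $t_0$, we have
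$\E_{P^t}[g_-]<0$ and $F_{g_-}$ is convex and strictly decreasing.

\emph{Step 4 (failure of (b)).} Choose $I=[t_-,t_+]\subseteq[-\eps,\eps]$, with
$t_-<t_0<t_+$, on which the conclusions of Step~3 hold. Let $g=g_-$ if
$F_f(t_+)\ge F_f(t_-)$, and $g=g_+$ otherwise. For some $\beta_0\ge0$, the
function $F_f+\beta_0F_g$ takes equal values at the ends of $I$. It is convex and
not affine, so some interior value is strictly below both endpoint values. The
last property persists for $F=F_f+\beta F_g$, for all $\beta$ in a nonempty open
interval $J\subseteq(0,\infty)$.

For $\beta\in J$, consider the model with the four net benefits
\[
 0,\qquad f,\qquad\beta g,\qquad f+\beta g.
\]
Since $\max\{0,x,y,x+y\}=x^++y^+$, this model has $\VOI_Z(P^t)=F(t)$. Thus (b)
fails on $\Qset=\conv\{P^{t_-},P^{t_+}\}$. This completes the equivalence of
(a), (b) and (c).

\emph{Step 5 (failure of (d) for a finite signal).} In this model, a policy is a
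pair $(C,C')$ of sets of signal values, on which $f$ and $\beta g$ respectively
are taken. Its expected net benefit under $P^t$ is
$\varphi_C(t)+\beta\gamma_{C'}(t)$, where
\[
 \varphi_C(t)=\E_{P^t}[f\,\one\{Z\in C\}],\qquad
 \gamma_{C'}(t)=\E_{P^t}[g\,\one\{Z\in C'\}].
\]
These functions are affine, and on $I$ they satisfy $\varphi_C\le F_f$ and
$\gamma_{C'}\le F_g$. There are finitely many policies. We can therefore choose
$\beta\in J$ so that $\varphi_C+\beta\gamma_{C'}$ has nonzero slope whenever
$\gamma_{C'}$ has nonzero slope.

The $\Gamma$-maximin value on $\Qset$ without information is $0$. If (d) held,
some policy would satisfy $\min_IF\le\varphi_C+\beta\gamma_{C'}\le F$ on $I$. At
an interior minimizer $t^*$ of $F$, both inequalities are equalities. The first
equality forces $\varphi_C+\beta\gamma_{C'}$ to have slope zero. The second
forces $\gamma_{C'}(t^*)=F_g(t^*)$. Thus $\gamma_{C'}$ supports the strictly
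monotone function $F_g$ at an interior point, and its slope is nonzero. This
contradicts the choice of $\beta$.
\end{proof}

\begin{remark}[Partial information about the imprecise inputs]
Suppose the members of $\Pset$ share the conditional law of $\theta$ given
$\phi(\theta)$, so that $\phi$ is sufficient for $\Pset$ in the sense of
\citet{halmos}. Every density $dQ/dP$ is then a function of $\phi$, and
$Z=\phi(\theta)$ is all-or-nothing. In this case the lower endpoint for partial
perfect information is exactly the smallest generator value.
\end{remark}

\begin{remark}[Noisy studies]
Suppose $Z$ has a strictly positive likelihood, as in a trial with normal
sampling error. Then $P_z$ is equivalent to $P$, so the first alternative in
\eqref{eq:aon} cannot hold for $Q\ne P$. Suppose also that $Z$ is not independent
of $\theta$ under some $P_1\in\Pset$, and that $\Pset$ has another member $Q$.
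Taking $P=(P_1+Q)/2$ shows that $Z$ is not all-or-nothing. For every such study,
the generator formula fails in some four-strategy model on some segment of
$\Pset$.
\end{remark}

\section{Computing the overshoot constant}
\label{sec:computation}

The constant $\kappa_m$ does not involve the net benefits, so it can be computed
once for a credal set and reused across models. It simplifies for two common
representations. The second includes the credal sets of $2$-monotone lower
probabilities, whose upper expectations are Choquet integrals
\citep{schmeidler}.

\begin{proposition}[Generators and upper probabilities]
\label{prop:compute}
Let $\Pset$ be a closed credal set with more than one member, and let $m\ge2$.
\begin{enumerate}
\item[(a)] If $\Pset=\conv\{G_1,\ldots,G_K\}$, then
\[
 \kappa_m=\max_{\substack{J\subseteq\{1,\ldots,K\}\\|J|\le m}}\
 \min\Bigl\{\sum_kw_k:\ w\ge0,\ \sum_kw_kG_k\ge G_j\ (j\in J)\Bigr\}.
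\]
On a finite $\Theta$, each minimum is a linear program.
\item[(b)] If $\uE[h]=\int_0^\infty\uP(h>t)\,dt$ for all $h\in\B_+$, then
\[
 \kappa_m=\sup\frac{\uP(A_1)+\cdots+\uP(A_m)}{\uP(A_1\cup\cdots\cup A_m)},
\]
where the supremum is over pairwise disjoint, possibly empty, events whose union
has positive upper probability.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Writing $cP=\sum_kw_kG_k$ shows that the right-hand side is \eqref{eq:kappa}
restricted to tuples of generators. It is therefore at most $\kappa_m$. The
measures $Q_a$ in \eqref{eq:domination} can be chosen among the generators, so
the right-hand side is a valid constant in $R\le cU$. By
Theorem~\ref{thm:gap}(a), it is at least $\kappa_m$.

(b) If $Q_a$ attains $\uP(A_a)$ and $Q_a\le cP$ for all $a$, then
$\sum_a\uP(A_a)\le c\,\uP(\bigcup_aA_a)$. So the supremum is at most $\kappa_m$.
For $1\le c<\kappa_m$, take disjointly supported functions satisfying
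\eqref{eq:disjoint} and write both sides as integrals. For some $t>0$, the
disjoint events $A_a=\{h_a>t\}$, whose union is $\{h>t\}$, satisfy
$\sum_a\uP(A_a)>c\,\uP(\bigcup_aA_a)$.
\end{proof}

\section{Worked examples}
\label{sec:examples}

\subsection{A contamination neighborhood}

Let $P_0$ be uniform on $n\ge2$ states and let $0<\eps<1$. Take
$\Pset=\{(1-\eps)P_0+\eps\mu\}$, where $\mu$ ranges over all probability
measures. This set is a nondegenerate simplex, with $s=n-1$ and
$\Lambda=1+n\eps/(1-\eps)$. Since $\uE[h]=(1-\eps)\E_{P_0}[h]+\eps\max h$,
Proposition~\ref{prop:compute}(b) applies. For $j$ nonempty disjoint events of
total $P_0$-probability $p$, the ratio there is
$\{(1-\eps)p+j\eps\}/\{(1-\eps)p+\eps\}$. It is largest at $p=j/n$, where it
increases with $j$. Hence
\[
 \kappa_m=\frac{j\,(1-\eps+n\eps)}{j\,(1-\eps)+n\eps},\qquad j=\min\{m,n\}.
\]
For $n=10$ and $\eps=0.05$, counting generators gives $R\le10\,U$, and dominating
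all generators at once gives $R\le1.45\,U$. The exact constants are
$\kappa_2=29/24\approx1.21$ for two strategies and $\kappa_3=87/67\approx1.30$
for three.

The frontier is $\Psi(l,r)=l+(r-l)/n$ for $l\le r\le\Lambda l$. For the lower
bound, use $P=P_0$, $x=1/n$ and $y=1-1/n$ in \eqref{eq:frontier}. These are
feasible because $nP_0-\Pset\subseteq(n-1)\Pset$. For the upper bound, the $n$
functions
\[
 l+\frac{r-l}{\eps}\Bigl(\one_{\{k\}}-\frac{1-\eps}{n}\Bigr),\qquad k=1,\ldots,n,
\]
belong to $\Dset(l,r)$ and average to the constant $l+(r-l)/n$, so
\eqref{eq:dual} applies. The closure of the attainable region is therefore given
by
\[
 0\le l\le r\le\Lambda l,\qquad l+\frac{r-l}{n}\le u\le\Lambda l.
\]

\subsection{A test whose maximin value lies below the envelope}

Take two states, with $x=P(\{1\})\in[\frac13,\frac23]$. A binary test reports the
true state with probability $\frac34$, so it is not all-or-nothing. Let three
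strategies have net benefits $(0,0)$, $(4,-8)$ and $(-16,8)$. Without the test,
the first strategy is optimal for every admissible $x$. Using the second strategy
after report~1 contributes $5x-2$ to the expected net benefit, and using the
third after report~2 contributes $6-10x$. The opposite assignments contribute
$7x-6$ and $2-14x$, which are negative throughout. Hence
\[
 \VOI_Z(x)=(5x-2)^++(6-10x)^+.
\]
The generator values are $\frac83$ and $\frac43$, but the lower endpoint is $1$,
attained at $x=\frac35$. The $\Gamma$-maximin policy acts on both reports and
guarantees $\min_x(4-5x)=\frac23$. At a test cost of $0.8$, the test is worth
buying under every admissible measure, yet a $\Gamma$-maximin decision maker
declines it.

\section{Discussion}
\label{sec:discussion}

\subsection{What the envelope says about the rule-specific value}

The EVPI envelope does not determine the $\Gamma$-maximin value, but together
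with the credal set it confines that value to a known range. For a research
threshold $\tau$, the condition $U<\tau$ alone does not ensure $R<\tau$. Either
$\kappa_mU<\tau$ or $U+s(U-L)<\tau$ does. The two constants measure different
things. The radius $\kappa_m$ is close to one when the admissible measures have
likelihood ratios close to one. The asymmetry $s$ depends only on the shape of
the set and is unchanged when the set is shrunk toward one of its members.

\subsection{Limitations}

The ratio in Theorem~\ref{thm:gap}(a) and the region in
Corollary~\ref{cor:size} are exact for each number of strategies. Parts~(b)
and~(c) of Theorem~\ref{thm:gap} allow any finite number, and we have not
described the full region when both $\Pset$ and $m$ are fixed.
Theorem~\ref{thm:signals} concerns all models and all finitely generated subsets
of $\Pset$, so a particular model may satisfy the generator formula for a signal
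that is not all-or-nothing. We have not determined exact overshoot constants for
general signals.

\subsection{Conclusion}

For perfect information, the possible gaps between the envelope and the
$\Gamma$-maximin value are determined by domination relations among the
admissible measures. For partial and sample information, concavity and the
generator formula hold in all models exactly when almost every outcome either
removes the imprecision or leaves the prior unchanged.

\appendix
\section{Duality results}
\label{app:support}

We use the following forms of the minimax theorem \citep{fan} and of Lagrange
duality \citep[Section~8.6]{luenberger}.

\begin{enumerate}
\item[(M)] Let $\Pset$ be compact and convex, let $H$ be convex, and let
$\Phi:\Pset\times H\to\mathbb R$ be affine in each argument and continuous in the
first. If for each $h\in H$ some $P$ has $\Phi(P,h)\ge0$, then some $P$ has
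$\Phi(P,h)\ge0$ for all $h\in H$.
\item[(L)] Let $f_0,f_1,f_2$ be real convex functions on a convex subset
$\Omega$ of a vector space. Suppose some point of $\Omega$ has $f_1<0$ and
$f_2<0$, and that $v=\inf\{f_0:f_1\le0,\ f_2\le0\}$ is finite. Then
$v=\inf_\Omega(f_0+xf_1+yf_2)$ for some $x,y\ge0$.
\end{enumerate}

\begin{lemma}[Dual form of the frontier]
\label{lem:dual}
Equation~\eqref{eq:dual} holds for every closed credal set $\Pset$, every
$P\in\Pset$ and all $0\le l\le r$.
\end{lemma}

\begin{proof}
Upper expectations are attained, so the right-hand side of \eqref{eq:dual} equals
$\inf_{Q\in\Pset}v(Q)$, where
\[
 v(Q)=\inf\{\E_P[D]:\ D\in\B_+,\ \E_Q[D]\ge r,\ \lE[D]\ge l\}\in[0,r].
\]
We show that $v(Q)$ equals the inner supremum in \eqref{eq:frontier}. If
$xQ+yQ'\le P$ with $x,y\ge0$ and $Q'\in\Pset$, then every feasible $D$ has
$\E_P[D]\ge x\E_Q[D]+y\E_{Q'}[D]\ge xr+yl$. So $v(Q)$ is at least that supremum.

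Conversely, $\lE$ is concave and the constant $r+1$ satisfies both constraints
strictly. By (L), there are $x,y\ge0$ with
\[
 v(Q)=xr+yl+\inf_{D\in\B_+}\bigl\{\E_P[D]-x\E_Q[D]-y\lE[D]\bigr\}.
\]
The expression in braces is positively homogeneous and its infimum is finite, so
the infimum is zero. Thus $v(Q)=xr+yl$, and for each $D\in\B_+$ some
$Q'\in\Pset$ has $\E_P[D]-x\E_Q[D]-y\E_{Q'}[D]\ge0$. By (M), a single $Q'$ works
for all $D\in\B_+$. This means that $xQ+yQ'\le P$.
\end{proof}

\end{document}
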